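# FINITE-PRECISION STREAMING ATTENTION: EXACT LEADING CONSTANTS AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to a factor $1+o(1)$, the memory needed for streaming attention with $T$ tokens, unit-ball keys and queries on $2^{-b}\mathbb Z^d$, and energy-normalized error $\varepsilon=T^{-\beta}$. The result holds for fixed $d$ and $\beta$ and every growing precision $b=O(\log T)$, where an earlier theorem gave the order of growth. It covers deterministic algorithms, every failure probability $\delta\le .01$, output feedback, and logit scales $1\le\tau=o(\ln T)$. The answer is an explicit sum over integer Newton moments, each of which is cheapest to sample, to round, or to count exactly. The formula locates the crossover between histograms and moment summaries and reveals a second precision range in which the constant can still change. It also shows that randomization saves a constant factor on fine grids for every $\beta$, while feedback costs nothing to leading order. On sufficiently coarse grids we obtain the leading constant in growing dimension, including $d=T^{o(1)}$ at fixed $b$.

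## 1 INTRODUCTION

Exactly how many bits does accurate streaming attention need? Write $R=\ln T$, and let $M_{d,b}$ be the number of unit-ball points of $2^{-b}\mathbb Z^d$. For fixed $d$, $b=O(\log T)$ and $\varepsilon=T^{-\beta}$, Anonymous (2027) proves that the answer has order
$$R\min\{M_{d,b},(R/\ln R)^d\},$$
with or without randomness. That lower bound measures the information passed across one cut of the stream. A streaming algorithm must also carry guard digits against rounding errors that accumulate over time. These digits contribute to the leading term, and their number depends on the failure probability and the grid. We account for them exactly.

**Integer moments are independent registers.** We expand the kernel in an integer-valued Newton basis adapted to the grid. Every integer moment vector in a nearly maximal box can be written by a short block of legal tokens with binary values. The accumulated moments can then be read from attention outputs at nearly the precision that the expansion predicts. Attention thus becomes a vector summation problem, with a known range and tolerance in each coordinate. A multiscale argument shows that no joint encoding beats separate registers to leading order.

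**Sharp space laws.** Take unit logit scale, fixed $d$ and $\beta$, constant $\delta\le.01$, and $\ln R\ll b=O(R)$. In units of $(R/\ln R)^d\log_2T$ bits, the optimal space converges to
$$\frac{2\big[2\beta^{d+1}-(\beta-\frac12)_+^{d+1}\big]}{(d+1)!}\ \ \text{(randomized)},\qquad \frac{2\big[\beta^{d+1}+(d+1)\beta^d\big]}{(d+1)!}\ \ \text{(deterministic)}.$$
For $d=1$ and $\beta=1/2$, these constants are $1/2$ and $5/4$. Theorem 1 gives one formula that also covers coarser grids and smaller failure probabilities.

**Wider parameter ranges.** The earlier growing-dimension theorem assumes fixed $b$ and polylogarithmic $d$. Theorem 3 finds its constant and allows, for example, $d=T^{o(1)}$ at fixed $b$. At unit scale it also allows $b\le(\frac12-\eta)\log_2R$ at polylogarithmic $d$, for any fixed $\eta>0$. Both theorems admit growing logit scales, and both are derived from one estimate that is uniform in all these parameters.

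**Scope.** We work throughout at $\varepsilon=T^{-\beta}$ with fixed $\beta$. The bounds contain an additive $O(R)$ term for workspace, so they identify the leading constant when the key alphabet grows, however slowly.

## 2 MODEL AND MAIN RESULTS

We use the model of Anonymous (2027). Put $R=\ln T$, $\varepsilon=T^{-\beta}$, $E=\beta R$ and $Q=2^b$. Keys and queries belong to $\mathcal K=B_2^d\cap Q^{-1}\mathbb Z^d$, which has $M=M_{d,b}$ elements. Values belong to $[-1,1]\cap Q^{-1}\mathbb Z$. The logit scale $\tau\ge1$ is a rational number with $O(R)$ bits. For a nonempty prefix and a query $q$, let
$$s_i=e^{\tau k_i^\top q},\quad Z=\sum_i s_i,\quad N=\sum_i s_iv_i,\quad U^2=\sum_i s_i^2,\quad F^2=\sum_i v_i^2,$$
and put $A=N/Z$ and $\Gamma=UF/Z$. A stream has at most $T$ insertions and at most $T$ queries. With probability at least $1-\delta$, all answers must simultaneously satisfy $|\widehat A-A|\le\varepsilon\Gamma$. We always assume $0<\delta\le.01$; $\delta$ may depend on $T$.

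**Memory convention.** Space means worst-case bits, including stored parameters and arithmetic workspace. Fresh random bits are free, but stored ones are charged. We write $S_{\rm obl}$ for the randomized optimum on fixed streams, $S_{\rm ad}$ for the optimum when inputs may depend on earlier answers, and $S_{\det}$ for the deterministic optimum. Thus $S_{\rm obl}\le S_{\rm ad}\le S_{\det}$. In every statement, $(S,\lambda)$ is any one of the pairs
$$(S_{\rm obl},\lambda_\delta),\qquad(S_{\rm ad},\lambda_\delta),\qquad(S_{\det},R),\qquad\text{where }\lambda_\delta=\min\{R,\ln\ln(1/\delta)\}.$$

**The bit budget.** Write $|\alpha|=\sum_i\alpha_i$ and $x_+=\max\{x,0\}$. Define
$$\Lambda=\Big\{\alpha\in\mathbb Z_{\ge0}^d:\sum_i\lceil\alpha_i/2\rceil^2\le Q^2\Big\},\qquad y_n=E+\ln\frac{\tau^n}{n!},\qquad \ell_n=\Big(\ln\frac{Q^n}{n!}\Big)_+ .$$
The set $\Lambda$ has $M$ elements and indexes the moments. For a moment of degree $n$, $y_n$ measures the required relative accuracy and $\ell_n$ measures the size of one integer increment. Put
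$$\Phi(y,\ell)=\min\Big\{2y+\lambda,\ \ y+\frac{R+\lambda}2,\ \ R+\ell\Big\},\qquad 
\boxed{H=\frac2{\ln2}\sum_{\alpha\in\Lambda:\ y_{|\alpha|}\ge0}\Phi(y_{|\alpha|},\ell_{|\alpha|}).}\tag{1}$$

**Theorem 1** (High accuracy, fixed dimension). *Fix $d\ge1$ and $\beta,C_b>0$. Suppose $0\le b\le C_b\log_2T$ and $1\le\tau=o(R)$, and put $L=\ln(R/\tau)$. Then, uniformly in $b$ and $\delta$,*
$$S=\big(1+O(1/L)\big)H+O(R).$$
*In particular, $S\sim H$ whenever $b\to\infty$.*

The sum has explicit limits.

**Corollary 2** (Leading constants). *In Theorem 1, put $n_*=R/L$ and suppose $\lambda/R\to\gamma\in[0,1]$.*

*(a) If $Q/n_*\to\kappa\in(0,\infty)$, then*
$$\frac{S}{n_*^d\log_2T}\to2\int_{x\ge0,\ \|x\|_2\le2\kappa,\ \|x\|_1\le\beta}\min\{2(\beta-\|x\|_1)+\gamma,\ 1\}\,dx.$$

*(b) If $Q/n_*\to\infty$ and $\ln(Q/\tau)/L\to c\in[1,\infty]$, then*
$$\frac{S}{n_*^d\log_2T}\to\frac2{(d+1)!}\Big[2\beta^{d+1}+(d+1)\gamma\beta^d-(1+c^{-d})\Big(\beta-\frac{1-\gamma}2\Big)_+^{d+1}\Big].$$

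Constant $\delta$ corresponds to $\gamma=0$, and determinism to $\gamma=1$.

At $\tau=1$, part (a) concerns $b=\log_2R-\log_2\ln R+\log_2\kappa+o(1)$. It resolves the bounded term left unevaluated in the crossover formula of Anonymous (2027, Eq. 5). In this range the exact histogram, with $(2+o(1))M\log_2T$ bits, is asymptotically optimal among deterministic algorithms precisely when $\kappa\le\beta/(2\sqrt d)$. The limit stops increasing at $\kappa=\beta/2$. Part (b) shows a second range, $b\sim c\log_2R$, in which the constant increases again if and only if $\beta>(1-\gamma)/2$.

**Theorem 3** (High accuracy, coarse grids). *Fix $\beta>0$. Let $d$, $b$ and $\tau\ge1$ vary subject to*
$$\min\{2^b,\sqrt d\}\,\big(2^b(b+\ln 2d)+\tau\big)=o(R).$$
*Then, uniformly in $\delta$,*
$$S=(2+o(1))\,M_{d,b}\min\{2\beta+\lambda/R,\ 1\}\log_2T+O(R).$$

For growing $M$ and constant $\delta$, randomization therefore helps on these grids exactly when $\beta<1/2$.

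To state the estimate behind both theorems, let $h_0$ be the least integer $n\ge4\tau$ with $e^{2\tau}(2\tau)^n/n!\le\varepsilon/100$. Put
$$h=\min\{h_0,\max_{\alpha\in\Lambda}|\alpha|\},\qquad I=\{\alpha\in\Lambda:|\alpha|\le h\},$$
$$\rho=h\ln(2d)+\tau(1+h/Q)+\sqrt{R\ln(RM)}.$$
Every index in (1) lies in $I$, because $y_n<0$ for $n\ge h_0$.

**Theorem 4** (Jointly uniform estimate). *For each $\beta>0$ there are $c_0,C>0$ such that, for all $T\ge C$ and all $d,b,\tau,\delta$ with $\rho\le c_0R$,*
$$|S-H|\le C\big(\rho|I|+\lambda|I_*|+R\big),\qquad I_*=\{\alpha\in I:y_{|\alpha|}<C\rho\}.$$

Below, $C$ denotes a constant that depends at most on $\beta$ and may change between occurrences.

## 3 AN INTEGER MOMENT CHANNEL

List the integers as $\zeta_0,\zeta_1,\zeta_2,\ldots=0,1,-1,2,-2,\ldots$, so that $|\zeta_a|=\lceil a/2\rceil$. The map $\alpha\mapsto\zeta_\alpha=(\zeta_{\alpha_1},\ldots,\zeta_{\alpha_d})$ is a bijection from $\Lambda$ to $Q\mathcal K$. Both $\Lambda$ and $I$ are closed under decreasing a coordinate. Define
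$$B_a(z)=\frac1{a!}\prod_{j<a}(z-\zeta_j),\qquad g_a(\theta)=(e^\theta-1)^ae^{-\theta\lfloor a/2\rfloor},$$
and let $B_\alpha,g_\alpha$ be their tensor products. Each $B_a$ is a shifted binomial coefficient, so it is integer-valued. Newton's interpolation formula gives
$$e^{\tau k^\top q}=\sum_{\alpha\in\Lambda}B_\alpha(Qk)\,g_\alpha(\tau q/Q)\qquad(k,q\in\mathcal K).\tag{2}$$
For $\alpha\in\Lambda$ of degree $n$, Appendix A.1 shows that
$$|B_\alpha(Qk)|\le\frac{(2\sqrt d\,Q)^n}{n!},\qquad|g_\alpha(\tau q/Q)|\le e^\tau(\tau/Q)^n.\tag{3}$$
It also shows that restricting (2) to $I$ costs at most $\varepsilon e^{-\tau}/100$. The next lemma says that both scales in (3) are attained, up to $e^{C\rho}$, by all moments at once.

**Lemma 5** (Integer moment channel). *Suppose $\rho\le R$.*

*(a) Writing. Let $m\ge1$, and let $x\in\mathbb Z^I$ satisfy $|x_\alpha|\le mQ^{|\alpha|}/|\alpha|!$. There is $\mu:\mathcal K\to\mathbb Z$ with $\|\mu\|_1\le me^{C\rho}$ and $\sum_k\mu(k)B_\alpha(Qk)=x_\alpha$ for every $\alpha\in I$.*

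*(b) Reading. For every $x\in\mathbb R^I$ and $\alpha\in I$,*
$$|x_\alpha|\le e^{C\rho}(Q/\tau)^{|\alpha|}\max_{q\in\mathcal K}\Big|\sum_{\alpha'\in I}x_{\alpha'}g_{\alpha'}(\tau q/Q)\Big|.$$

Exactness in (a) matters because the lower bound concatenates up to $T^{1-o(1)}$ blocks and uses their lowest digits. Negative multiplicities are removed by adding a public number of copies of every key.

### 3.1 Rounded and exact summaries

The algorithm keeps two registers for each $\alpha\in I$, one for $N$ and one for $Z$. It chooses the shortest of three formats, which correspond to the entries of $\Phi$:

1. Random rounding to a step larger than one increment, which amounts to sampling the updates.
2. Rounding to a step smaller than one increment.
3. Exact integer accumulation.

**Proposition 6** (Upper bound). *Put $\rho_0=h\ln(2d)+\tau+\ln R$. If $b+\rho_0=O(R)$, then*
$$S\le\frac2{\ln2}\sum_{\alpha\in I}\Big[\Phi\big((y_{|\alpha|})_+,\ \ell_{|\alpha|}+b\big)+C\rho_0\Big]+O\big(R+d(b+1)\big).$$

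Rounding errors form a martingale even when inputs depend on previous answers. This is why feedback does not affect the constant.

## 4 WHY RANDOMNESS CHANGES THE CONSTANT

Fix a horizon $T_0>1$, speeds $a_1,\ldots,a_D>0$ and tolerances $t_1,\ldots,t_D>0$. An *$S$-bit adder* provides, for every public list of real budgets $m_1,m_2,\ldots\ge1$ with sum at most $T_0$, a machine with at most $2^S$ states. The machine reads vectors $x_i\in\mathbb Z^D$ with $|x_{ij}|\le m_ia_j$. Its transitions may use $i$ and fresh randomness. From its final state and fresh randomness, it estimates $\sum_ix_{ij}$ within $t_j$ for all $j$ simultaneously, with probability at least $1-\delta$ on every input.

**Lemma 7** (Cost of accumulation). *Put $R_0=\ln T_0$ and $\lambda_0=\min\{R_0,\ln\ln(1/\delta)\}$, allowing $\delta=0$ with $\lambda_0=R_0$. Let*
$$P=100D\lceil R_0\rceil,\qquad\sigma=\sqrt{R_0\ln P},\qquad y_j^*=\ln(T_0a_j/t_j).$$
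*If $\sigma\le R_0/20$ and every $y_j^*\ge3\sigma$, then every $S$-bit adder satisfies*
$$S\ln2\ge\sum_{j=1}^D\Big[\min\Big\{2y_j^*+\lambda_0,\ y_j^*+\frac{R_0+\lambda_0}2,\ R_0+\ln a_j\Big\}-10\sigma\Big].$$

The hard input traverses a tree and inserts smaller random vectors at deeper nodes. The states before and after a typical subtree must nearly determine its total, since otherwise the uncertainties would add up beyond the tolerance. The state at a typical leaf therefore holds a separate group of digits for every ancestor. When $\delta$ is smaller, the algorithm must also withstand rarer alignments of these uncertainties, and it needs more digits.

Lemma 5 turns an attention algorithm into an adder, which gives the following bound.

**Proposition 8** (Lower bound). *Under the hypotheses of Theorem 4,*
$$S\ge\frac2{\ln2}\sum_{\alpha\in I:\ y_{|\alpha|}\ge C\rho}\big[\Phi(y_{|\alpha|},\ell_{|\alpha|})-C\rho\big].$$
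*The hard streams are oblivious, have binary values, and contain $2M$ queries.*

## 5 SCOPE AND VECTOR VALUES

**Corollary 9** (Vector values). *Fix $V\ge0$. Suppose values have $d_v\le R^V$ coordinates, each in $[-1,1]\cap Q^{-1}\mathbb Z$. Measure error in the Euclidean norm, with $F^2=\sum_i\|v_i\|_2^2$. Then Theorems 1 and 3 and Corollary 2 hold with the main term multiplied by $(d_v+1)/2$ and with $O(R)$ replaced by $O(d_vR)$.*

**Limits of the results.** A free clock would change only the $O(R)$ term. Our lower bound uses the joint guarantee over two rounds of queries, whereas the earlier order bound needs a single query. We do not determine the constant for bounded alphabets, for $\varepsilon=T^{-o(1)}$, or for fine grids in high dimension. We also do not optimize running time.

## 6 RELATED WORK

**Finite-grid attention.** The closest work is Anonymous (2027). It supplies the model, the orders of growth, binary-frequency encoding, and the histogram and rounded-moment summaries that we refine. He and Yu (2026) study attention memory on finite key dictionaries at the level of orders of growth. They expose the softmax denominator by appending tokens and reduce from parallel counting. Appendix D.1 uses the same kind of probe.

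**Continuous inputs and static summaries.** Haris and Onak (2025) prove compression barriers for multiplicative error. Kochetkova et al. (2025) and Chen et al. (2026) use the present error scale. The latter match upper and lower bounds up to subpolynomial factors in certain polylogarithmic dimensions. Liberty et al. (2026) give nearly optimal static coresets, and Kühn (2011) gives the entropy order for Gaussian kernel spaces. These results do not determine leading constants for streaming memory.

**Counting.** Our registers are variants of the counters of Morris (1978) and Csűrös (2009). Nelson and Yu (2022) find the optimal order for one counter, and Wang (2024) treats several deterministic counters. The nearest precedent for Lemma 7 is Aden-Ali et al. (2022), building on Braverman et al. (2020). They use inputs at several scales and condition on boundary states to make blocks independent. We use both ideas. We need unequal ranges and tolerances and cannot lose a constant factor, so we prove the required form in full.

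**Other tools.** The fair-sign representation in Appendix C is the classical Bernoulli decomposition; see Aizenman et al. (2009). Grouping signs to bound a tail from below is also standard (Montgomery-Smith, 1990). Appendix A uses interpolation on lower sets (Dyn and Floater, 2014) and coefficient rounding along short lattice vectors, as in Babai (1986).

## 7 CONCLUSION

At polynomial accuracy, in fixed dimension or on coarse grids, streaming attention costs what its Newton moments cost when stored separately, up to lower-order terms and $O(\ln T)$ workspace. Formula (1) records how accuracy, grid precision, logit scale and failure probability each enter this cost.

## AI USAGE AND REPRODUCIBILITY STATEMENT

This manuscript was written by an AI system. Appendices A–D contain the proofs, which have not been machine-checked. No experiments are used.

## A PROOF OF THE INTEGER MOMENT CHANNEL

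### A.1 The Newton expansion

The nodes $\zeta_0,\ldots,\zeta_a$ form the integer interval $\mathcal J_a=[-\lfloor a/2\rfloor,\lceil a/2\rceil]\cap\mathbb Z$. Let $\nabla^af$ be the $a$th unit-step forward difference of $f$ on these nodes, and let $\nabla^\alpha$ be the tensor product. For smooth $f$, the number $\nabla^af$ is a weighted average of $f^{(a)}$ over the convex hull of $\mathcal J_a$.

Newton's formula states that $f(z)=\sum_\alpha B_\alpha(z)\nabla^\alpha f$ at every integer point. Moreover,
$$\nabla^\alpha B_{\alpha'}=\mathbf 1\{\alpha=\alpha'\},\qquad B_\alpha(\zeta_\alpha)=\pm1,\qquad B_\alpha(\zeta_{\alpha'})=0\ \text{ unless }\alpha\le\alpha'.\tag{4}$$
Taking $f(z)=e^{\theta^\top z}$ with $\theta=\tau q/Q$ gives $\nabla^\alpha f=g_\alpha(\theta)$ and proves (2).

If $z\in\mathbb Z$ and $B_a(z)\ne0$, then $|z|\ge|\zeta_j|$ for all $j<a$. Hence $|B_a(z)|\le(2|z|)^a/a!$. For $\alpha\in\Lambda$, the averaging property and Cauchy–Schwarz give
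$$|g_\alpha(\theta)|\le\prod_i|\theta_i|^{\alpha_i}e^{|\theta_i||\zeta_{\alpha_i}|}\le e^\tau\prod_i|\theta_i|^{\alpha_i}.$$
The multinomial theorem now gives (3). It also bounds the absolute sum of the degree-$n$ terms of (2) by $e^\tau(2\tau)^n/n!$. These bounds at least halve at each degree beyond $h_0$, so the terms outside $I$ total at most $\varepsilon e^{-\tau}/100$.

We also record three elementary estimates:
$$|I|\le(2d)^h,\qquad\max_\Lambda|\alpha|\le2Q\min\{Q,\sqrt d\},\qquad\ln(RM)\le\rho\ \text{ if }\rho\le R.\tag{5}$$
The second follows from $|\alpha|\le2\|\zeta_\alpha\|_1$ and the integrality of $\zeta_\alpha$.

### A.2 Extension from the grid

Put $\omega=\tau/Q$. Let $\mathcal U_a$ be either the polynomials in $t$ of degree at most $a$, or the span of $e^{j\omega t}$ for $j\in\mathcal J_a$. Make the same choice for all $a$, so that the spaces are nested.

**Lemma 10.** *Every $f\in\sum_{\alpha\in I}\mathcal U_{\alpha_1}\otimes\cdots\otimes\mathcal U_{\alpha_d}$ satisfies*
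$$\sup_{t\in\mathbb C^d,\ \|t\|_\infty\le2}|f(t)|\le(24ed\,e^{5\omega})^h\max_{\mathcal K}|f|\le e^{C\rho}\max_{\mathcal K}|f|.$$

*Proof.* Let $s=\max\{1,\lfloor Q/h\rfloor\}$ and $t_j=s\zeta_j/Q$. The spacing $s/Q$ is at least $1/(2h)$. For $\alpha\in I$, the point $s\zeta_\alpha/Q$ lies in $\mathcal K$. This is immediate if $s=1$, and otherwise follows from $\|\zeta_\alpha\|_2\le h$.

For each $a$ that occurs as a coordinate in $I$, let $\Pi_a$ interpolate in $\mathcal U_a$ at $t_0,\ldots,t_a$. Put $\Pi_{-1}=0$. In the polynomial case, the absolute values of the Lagrange functions at any $|t|\le2$ sum to at most
$$\sum_{j=0}^a\frac{(6h)^a}{j!(a-j)!}=\frac{(12h)^a}{a!}.$$
In the exponential case, the Lagrange functions are
$$e^{\omega(t_j-t)\lfloor a/2\rfloor}\prod_{l\ne j}\frac{e^{\omega t}-e^{\omega t_l}}{e^{\omega t_j}-e^{\omega t_l}}.$$
The prefactor has modulus at most $e^{3\omega a/2}$. Each ratio has modulus at most $e^{3\omega}|t-t_l|/|t_j-t_l|$. In both cases, therefore, $\Pi_a-\Pi_{a-1}$ evaluated at $t$ is a combination of nodal values with absolute coefficient sum at most $(24he^{5\omega})^a/a!$. Here we used $a\le h$.

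Since $I$ is closed downward, telescoping on each product space gives
$$f=\sum_{\alpha\in I}\bigotimes_i(\Pi_{\alpha_i}-\Pi_{\alpha_i-1})f.$$
Only values on $\mathcal K$ appear on the right. Their absolute coefficients sum to at most
$$\sum_{n\le h}\frac{(24hde^{5\omega})^n}{n!}\le(24de^{5\omega})^he^h.\qquad\square$$

### A.3 Writing

We first find a small real solution. Let $f(t)=\sum_{\alpha\in I}c_\alpha B_\alpha(Qt)$. By (4), $c_\alpha$ is $Q^{-|\alpha|}$ times an average of $\partial^\alpha f$ over points of $[-1,1]^d$. Lemma 10 and Cauchy's estimate give
$$|c_\alpha|\le|\alpha|!\,Q^{-|\alpha|}e^{C\rho}\max_{\mathcal K}|f|.$$
By Hahn–Banach, the functional $f\mapsto c_\alpha$ is represented by real weights on $\mathcal K$ of $\ell_1$ norm at most $|\alpha|!\,Q^{-|\alpha|}e^{C\rho}$. These weights have moment $1$ at $\alpha$ and $0$ elsewhere in $I$. Combining them with coefficients $x_\alpha$ gives real weights $\mu_{\mathbb R}$ with moments $x$ and norm at most $m|I|e^{C\rho}$.

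There is also an integer solution $\mu_{\mathbb Z}$, possibly a large one. Indeed, by (4), the integer matrix $(B_\alpha(\zeta_{\alpha'}))_{\alpha,\alpha'\in I}$ is triangular with diagonal entries $\pm1$. This also shows that the kernel of the moment map has dimension $M-|I|$.

We next give a short basis of that kernel, identifying $k$ with $Qk$. For each $\alpha\in\Lambda\setminus I$, choose $\alpha'\le\alpha$ with $|\alpha'|=h+1$. Place the finite-difference stencil of order $\alpha'$ inside the box $\prod_i\mathcal J_{\alpha_i}\subseteq Q\mathcal K$, with one corner at $\zeta_\alpha$. The stencil has integer weights and norm $2^{h+1}$, and it annihilates polynomials of degree at most $h$. It has weight $\pm1$ at $\zeta_\alpha$ and is supported on $\{\zeta_{\alpha''}:\alpha''\le\alpha\}$. The stencils are therefore linearly independent, and they span the real kernel.

Expand $\mu_{\mathbb R}-\mu_{\mathbb Z}$ in this basis, round each coefficient to an integer, and add the result to $\mu_{\mathbb Z}$. We obtain integer weights with moments exactly $x$, at distance at most $M2^h$ from $\mu_{\mathbb R}$. By (5), this proves Lemma 5(a).

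### A.4 Reading

Let $f(\theta)=\sum_{\alpha\in I}x_\alpha g_\alpha(\theta)$. Since $g_\alpha(\theta)=\nabla^\alpha e^{\theta^\top z}$, identity (4) gives $x_\alpha=B_\alpha(\partial_\theta)f(0)$. Apply the exponential case of Lemma 10 to $f(\omega t)$. Cauchy's estimate gives, for every $\alpha'$,
$$|\partial^{\alpha'}f(0)|\le\alpha'!\,\omega^{-|\alpha'|}e^{C\rho}\max_{q\in\mathcal K}|f(\omega q)|.$$
The coefficient of $z^j$ in $B_a$ has modulus at most $\binom aja^{a-j}/a!$, and
$$\sum_{j\le a}\binom aj\frac{a^{a-j}}{a!}\,j!\,\omega^{-j}\le\omega^{-a}e^{a\omega}.$$
Multiply over the coordinates and use $h\omega\le\rho$. This proves Lemma 5(b). $\square$

## B SUMMARIES AND THEIR BIT BUDGETS

We use the maximal forms of Freedman's inequality (Freedman, 1975) and Azuma's inequality. Suppose a martingale $(e_t)_{t\le T}$ starts at zero, has increments bounded by $\Delta$, and has total conditional variance at most $V$. Then
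$$\mathbb P\big[\max_t|e_t|\ge x\big]\le2\min\Big\{e^{-x^2/(2V+2\Delta x/3)},\ e^{-x^2/(2T\Delta^2)}\Big\}.\tag{6}$$

### B.1 One register

A register receives integers $u_t$ with $|u_t|\le Q$ and dyadic numbers $\phi_t\in[-1,1]$, possibly chosen adaptively. The total $W_t=\sum_{j\le t}|u_j|$ is stored separately. For a given $\eta\le1$, we want to approximate $\sum_{j\le t}u_j\phi_j$ within $\eta W_t$ at all times.

Fix a power of two $r\ge1$. The register is zero while $W_t=0$. Afterwards it adds $u_t\phi_t$ and rounds without bias to a neighboring multiple of
$$\Delta_t=2^{\lceil\log_2W_t\rceil}/r.$$
It stores the integer multiplier, clipped to $[-2r,2r]$, in $\log_2r+O(1)$ bits. Clipping can occur only after a rounded value has violated the desired bound. It therefore suffices to bound the probability of a first violation without clipping.

Fix $i\ge0$, put $\Delta=2^i/r$, and stop just before $W_t$ exceeds $2^i$. Each input is chosen before its rounding coins, so the stopped error is a martingale with increments at most $\Delta$. If the step size is unchanged, the previous value lies on the current grid, and the conditional variance is at most $\Delta|u_t|$. Updates that introduce a new step size contribute at most $2\Delta^2$ in total. Thus we may take $V=3\cdot4^i/r$.

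A violation while $2^{i-1}<W_t\le2^i$ requires an error above $\eta2^{i-1}$. By (6), its probability is at most
$$2\min\{e^{-\eta^2r/26},\ e^{-\eta^2r^2/(8T)}\}.$$
Put $\Xi=\ln\big(4|I|(\log_2(QT)+2)/\delta\big)$. A union bound over $i$ and $2|I|$ registers shows that it is enough to take
$$r\ge\min\{26\,\Xi/\eta^2,\ \sqrt{8T\Xi}/\eta\}.$$
If $\lambda<R$, then $\ln\Xi\le\lambda+O(\ln R)$. If $\lambda=R$, we instead round deterministically with $r\ge2T/\eta$; the error is then at most $T\Delta_t\le\eta W_t$. In either case we can arrange that
$$\ln r\le\min\Big\{2\ln\frac1\eta+\lambda,\ \ln\frac1\eta+\frac{R+\lambda}2\Big\}+O(\ln R).\tag{7}$$

### B.2 Proof of Proposition 6

Use one family of registers with $u_t=1$ and another with $u_t=Qv_t$. Each family shares one exact total $W$. For $\alpha\in I$ of degree $n$, let $\bar a_n$ be a power of two between $(2\sqrt dQ)^n/n!$ and four times that number. Set $\eta_n=\exp(-(y_n)_+-C\rho_0)$.

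Feed the register a dyadic $\phi_t\in[-1,1]$ within $\eta_n$ of $B_\alpha(Qk_t)/\bar a_n$, and use $\eta=\eta_n$. Alternatively, store the integer $\sum_tu_tB_\alpha(Qk_t)$ exactly. Its magnitude is at most
$$QT\bar a_n\le\exp(R+b+\ell_n+C\rho_0).$$
By (7), the shorter option has the width claimed in Proposition 6.

**Accuracy.** Answer a query by substituting the estimated moments into (2), restricted to $I$. By (3) and (5), register errors contribute at most
$$\sum_{\alpha\in I}2\eta_{|\alpha|}W\bar a_{|\alpha|}e^\tau(\tau/Q)^{|\alpha|}\le8|I|(2\sqrt d)^he^{\tau-C\rho_0}\varepsilon W\le\frac{\varepsilon e^{-\tau}W}{100}$$
when $C$ is large. Truncation contributes at most the same amount, and we allow the same again for arithmetic. We have $e^{-\tau}t\le Z$ and $e^{-\tau}\sum_i|v_i|\le\sum_is_i|v_i|\le UF$. After dividing the second family by $Q$, we obtain
$$|\widehat Z-Z|\le\varepsilon Z/10,\qquad|\widehat N-N|\le\varepsilon UF/10.$$
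Because $|N|\le UF$, it follows that $|\widehat N/\widehat Z-A|\le\varepsilon\Gamma/4$. A final division with relative error $\varepsilon/4$ keeps the total within $\varepsilon\Gamma$. If $F=0$, all numerator registers vanish and the output is exactly zero.

**Workspace.** Each $B_\alpha$ is a product of at most $h$ fractions with $O(R)$-bit entries. Each $g_\alpha$ is a product of at most $2h$ factors $e^\theta-1$ or $e^{-\theta}$, where $|\theta|\le\tau$. Sequential floating-point evaluation, with Taylor series for these factors, achieves relative error $T^{-C'}$ in $O(R)$ bits for any fixed $C'$.

This accuracy suffices in all three places where it is used:

- The inputs $\phi_t$ need accuracy $\eta_n=T^{-O(1)}$.
- The terms of a query have absolute sum at most $We^{C\rho_0}=WT^{O(1)}$.
- An exact register is selected only when it has $O(R)$ bits. Rounding the computed $B_\alpha$ then recovers the integer.

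Rounding probabilities are dyadic with $O(R)$ bits. The registers are packed consecutively and processed one at a time. Their widths are recomputed from the degree and $O(R)$ bits of stored parameters. The current input and multi-index occupy $O(d(b+1))$ bits, and all other work takes $O(R)$ bits. $\square$

## C THE COST OF ACCUMULATION

We prove Lemma 7. Notation introduced in this appendix is local to it.

### C.1 The tree input

The hypothesis gives $\ln P\le\sigma/20$. Put $G=\lceil e^\sigma\rceil$ and $J=\lfloor R_0/\ln G\rfloor-1$. Then $1\le J\le R_0/\sigma$, and
$$G\ge P^{20},\quad P\ge100DJ,\quad T_0e^{-4\sigma}\le G^J\le T_0/J,\quad\ln(JGP^3)\le3\sigma,\quad J\ln(3P)\le2\sigma.\tag{8}$$
Take a $G$-ary tree of depth $J$. For $1\le r\le J$, level $r$ has $n_r=G^r$ nodes, each with budget $m_r=T_0/(Jn_r)\ge1$. The budgets sum to $T_0$. Define
$$\psi_r=\min\{n_r,\sqrt{n_re^{\lambda_0}}\},\qquad u_{r,j}=P^3t_j/\psi_r\ \ (r\ge1),\qquad u_{0,j}=m_1a_j.$$
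For $r\ge1$ we have $u_{r+1,j}^2\le u_{r,j}^2/G$. Let $r_j$ be the first $r\ge1$ at which
$$u_{r,j}<1,\qquad\text{or}\qquad r=J,\qquad\text{or}\qquad u_{r,j}>m_{r+1}a_j.\tag{9}$$

Each node $\nu$ at level $r\ge1$ carries a vector $x_\nu$. Its $j$th coordinate is uniform on the integers of $[-u_{r-1,j},u_{r-1,j}]$ if $r\le r_j$, and is zero otherwise. All coordinates of all vectors are independent. The definition of $r_j$ ensures that the budgets are respected.

Feed the vectors to the adder in depth-first order, with each node before its descendants. Let $X_\nu$ be the total over the subtree of $\nu$. Call the states immediately before and after this subtree its *entry* and *exit* states.

### C.2 Boundary states nearly determine subtree totals

Fix a level $r$. Let $\mathcal G_r$ be generated by the vectors at levels $1,\ldots,r-1$, all entry and exit states at level $r$, and the output. Given $\mathcal G_r$, the level-$r$ totals are independent, and the law of $X_\nu$ depends only on $\nu$ and its two boundary states. Indeed, the inputs in the subtree of $\nu$ occur in the joint law only through the factor
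$$\mathbb P[\text{inputs}]\cdot\mathbb P[\text{exit}\mid\text{entry, inputs}].$$

Choose a conditional median $c_{\nu,j}$ of $X_{\nu,j}$ as a function of the two boundary states, and set it to zero on impossible pairs. Call $(\nu,j)$ *loose* if
$$\mathbb P\big[|X_{\nu,j}-c_{\nu,j}|>u_{r,j}\mid\mathcal G_r\big]>1/P.$$
Let $\mathcal B_r$ be the event that some $j$ has at least $n_r/P$ loose nodes at level $r$. We claim that
$$\mathbb P[\mathcal B_r\text{ occurs and the output is correct}]\le1/P.\tag{10}$$

Condition on an outcome of $\mathcal G_r$ in $\mathcal B_r$. Fix such a $j$, and write $u=u_{r,j}$ and $t=t_j$. Let $\chi_\nu$ be the conditional quantile function of $X_{\nu,j}$. Generate this variable by drawing $V_\nu$ uniformly from $(0,1/2)$ and choosing between $\chi_\nu(V_\nu)$ and $\chi_\nu(1-V_\nu)$ with a fair coin.

For a loose node, one of the two tails beyond distance $u$ from the median has mass above $1/(2P)$. Hence the two choices differ by at least $u$ whenever $V_\nu<1/(2P)$, an event of probability $1/P$. By Chebyshev's inequality, at least $m=\lceil n_r/(2P^2)\rceil$ loose nodes have this property, except with probability $4P^2/n_r$.

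When they do, select $m$ of them and condition on everything except their fair coins. The error in coordinate $j$ then has the form
$$z_0+\sum_{i=1}^m\xi_iw_i,\qquad w_i\ge u/2,$$
with $z_0$ fixed and independent uniform signs $\xi_i$.

*Case $e^{\lambda_0}\le P$.* By Erdős (1945), such a sum lies in any given half-open interval of length $u$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. The probability of a correct output, given $\mathcal G_r$, is therefore at most
$$\frac{4P^2}{n_r}+\frac{2t/u+1}{\sqrt m}\le\frac{4P^2}{n_r}+\frac{2\sqrt2}{P^{3/2}}+\frac{\sqrt2P}{\sqrt{n_r}}\le\frac1P.$$

*Case $e^{\lambda_0}>P$.* Partition the signs into $g=\min\{m,\lfloor e^{\lambda_0}/5\rfloor\}$ groups, each of size at least $m/(2g)$. A group sum $Y$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P[Y\ge\frac12\sqrt{\mathbb EY^2}]\ge3/32$. Also $\sqrt{mg}\ge\psi_r/(5P^2)$. With probability at least $(3/32)^g$, therefore,
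$$\sum_i\xi_iw_i\ge\frac u4\sqrt{mg/2}\ge\frac{Pt}{20\sqrt2}>t.$$
The same holds for the negated sum. Whatever the sign of $z_0$, the failure probability given $\mathcal G_r$ is at least $\frac12(3/32)^g\ge\frac12\exp(-e^{\lambda_0}/2)$. Since $\delta\le\exp(-e^{\lambda_0})$, we obtain $\mathbb P[\mathcal B_r]\le2e^{-P/2}\le1/P$. This proves (10).

Now choose a uniform leaf independently of the run, and let $\nu_1,\ldots,\nu_J$ be the path to it. Outside $\mathcal B_r$, the node $\nu_r$ is loose for a given $j$ with probability at most $1/P$. Hence the inequalities
$$|X_{\nu_r,j}-c_{\nu_r,j}|\le u_{r,j}\qquad\text{for all }r,j\tag{11}$$
hold except with probability $\delta+J/P+2DJ/P\le.04$. Fix a leaf for which this bound holds.

### C.3 Counting states at the leaf

For $r<J$, let segment $r$ start with $x_{\nu_r}$ and end just before $x_{\nu_{r+1}}$. Segment $J$ consists of $x_{\nu_J}$ alone. Let $Y_r$ be the total of segment $r$, and let $Y_r'$ be the part of $X_{\nu_r}$ read after the leaf. Then
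$$X_{\nu_r}=Y_r+\sum_{s>r}Y_s+Y_r'.$$
The middle sum involves only the subtree of $\nu_{r+1}$. Its $j$th coordinate has mean zero and variance at most
$$\sum_{s=r+1}^JG^{s-r-1}u_{s-1,j}^2\le Ju_{r,j}^2.$$
By Chebyshev's inequality, it is at most $Pu_{r,j}$ in modulus for all $r,j$, except with probability $DJ^2/P^2\le.01$. Together with (11), this shows that
$$|Y_{r,j}+Y'_{r,j}-c_{\nu_r,j}|\le(P+1)u_{r,j}\qquad\text{for all }r,j\tag{12}$$
holds with probability at least $.9$.

Represent the machine's randomness by an independent seed at each step. Fix all vectors and seeds after the leaf so that (12) still has probability at least $.9$. This does not change the law of the earlier vectors and seeds. Every $Y'_r$ is now constant. The exit state of every $\nu_r$ is a function of the state $W$ just after the leaf.

For a fixed state $w$, let $\mathcal E_w$ be event (12) with those exit states computed from $w$ in place of $W$. Event (12) implies $\mathcal E_W$, so $\sum_w\mathbb P[\mathcal E_w]\ge.9$.

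To bound $\mathbb P[\mathcal E_w]$, expose the run one segment at a time. The history before segment $r$ determines the earlier constraints and the entry state of $\nu_r$. Condition also on the vectors of this segment other than $x_{\nu_r}$. The level-$r$ constraint then confines $x_{\nu_r,j}$ to an interval containing at most $3P\max\{1,u_{r,j}\}$ integers. For $r\le r_j$, this coordinate is uniform on at least $u_{r-1,j}$ integers. The coordinates are independent, so
$$\mathbb P[\mathcal E_w]\le\prod_j\prod_{r\le r_j}\frac{3P\max\{1,u_{r,j}\}}{u_{r-1,j}}\le\prod_j(3P)^J\,\frac{\max\{1,u_{r_j,j}\}}{u_{0,j}}.$$
The product telescopes because $u_{r,j}\ge1$ for $1\le r<r_j$. Summing over at most $2^S$ states and using (8) gives
$$S\ln2\ge\sum_j\Big[\ln\frac{u_{0,j}}{\max\{1,u_{r_j,j}\}}-3\sigma\Big].\tag{13}$$

### C.4 The three stopping cases

Put $r=r_j$. If $u_{r,j}<1$, the logarithm in (13) is at least $R_0+\ln a_j-3\sigma$. Otherwise it is at least $y_j^*+\ln\psi_r-3\sigma$, and one of the other two conditions in (9) holds.

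If $r=J$, then (8) gives $\ln\psi_r\ge(R_0+\lambda_0)/2-4\sigma$.

If $u_{r,j}>m_{r+1}a_j$, then
$$n_r/\psi_r>e^{y_j^*}/(JGP^3)\ge e^{y_j^*-3\sigma}\ge1.$$
Thus $\psi_r=\sqrt{n_re^{\lambda_0}}=e^{\lambda_0}n_r/\psi_r$, and $\ln\psi_r\ge\lambda_0+y_j^*-3\sigma$.

In every case, the summand in (13) is at least the one stated in Lemma 7. $\square$

## D COMPLETING THE MATCHING BOUNDS

### D.1 Proofs of Proposition 8 and Theorem 4

From an $S$-bit attention algorithm we build an adder for pairs $(x^0,x^1)\in\mathbb Z^I\times\mathbb Z^I$, with speeds $a_\alpha=Q^{|\alpha|}/|\alpha|!$.

**Insertions.** Given a pair with budget $m$, Lemma 5(a) supplies integer weights $\mu^0,\mu^1$ of norm at most $m'=\lceil me^{C\rho}\rceil$. For each $k\in\mathcal K$ and $v\in\{0,1\}$, insert $m'+\mu^v(k)$ copies of $(k,v)$. This takes at most $4Mm'$ tokens. By (5), we can choose $T_0=Te^{-O(\rho)}$ so that all blocks together take at most $T/2$ tokens. The baseline multiplicities depend only on the public budgets.

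**Recovering $N$ and $Z$.** Put $T_1=\lfloor T/4\rfloor$. Starting from the final state, insert $T_1$ copies of $(0,1)$ and ask every query in $\mathcal K$. Then insert $T_1$ copies of $(0,0)$ and ask every query again. This is legal because $2M\le T$.

For a given query, the two exact answers are $A=N/Z$ and $A'=N/(Z+T_1)$, where $N,Z$ refer to the first round. Since $T_1\le N\le e^\tau T$, the three numbers
$$A,\qquad A',\qquad1/A'-1/A=T_1/N$$
lie in $[e^{-\tau}/5,1]$. Also $\Gamma\le e^{2\tau}$ in both rounds. On the success event, and for $c_0$ small, we therefore know $1/A$ and $1/A'$ within $O(\varepsilon e^{4\tau})$. This gives $N$ within $O(\varepsilon Te^{6\tau})$ and $Z=N/A$ within $O(\varepsilon Te^{7\tau})$.

**Recovering the sums.** Let $\bar\mu^v$ and $\bar x^v$ be the totals over all blocks, so that $\|\bar\mu^v\|_1\le T$. Subtracting public terms from $N$ and $Z-N$ gives $\sum_k\bar\mu^v(k)e^{\tau k^\top q}$ for $v=1$ and $v=0$. After truncating (2), we know
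$$\sum_{\alpha\in I}\bar x^v_\alpha\,g_\alpha(\tau q/Q)$$
within $\varepsilon Te^{C\rho}$ for every $q\in\mathcal K$. Output any vectors consistent with these estimates. By Lemma 5(b), they are correct within
$$t_\alpha=\varepsilon Te^{C\rho}(Q/\tau)^{|\alpha|}.$$

**Parameters.** This adder has
$$y_\alpha^*=y_{|\alpha|}-O(\rho),\qquad R_0=R-O(\rho),\qquad\lambda_0=\lambda-O(\rho),$$
where a deterministic algorithm is treated with $\delta=0$. Since $|B_\alpha(\zeta_\alpha)|=1$, bound (3) gives $a_\alpha\ge(2\sqrt d)^{-h}$. Hence $\ln a_\alpha\ge\ell_{|\alpha|}-\rho$.

Keep the coordinates with $y_{|\alpha|}\ge C\rho$ and set the others to zero. Then $D\le2M$, so $\sigma=O(\rho)$. For $C$ large and then $c_0$ small, Lemma 7 applies and proves Proposition 8.

For Theorem 4, note that $M\ge Q$ gives $b+\rho_0=O(\rho)$, and that $d\le|I|$. Every index of $I_*$ contributes at most $O(\lambda+\rho)$ to (1) and to Proposition 6. For every other index, the contributions to (1), Proposition 6 and Proposition 8 agree within $O(\rho)$. $\square$

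### D.2 Proof of Theorem 1

Constants may now depend on $d,\beta,C_b$. Put $n_*=R/L$. We have $L\to\infty$, $L\le\ln R$ and $\tau=o(n_*)$. Stirling's formula gives, uniformly for bounded $x=n/n_*$,
$$y_n=(\beta-x+o(1))R.\tag{14}$$
Consequently $h_0\sim\beta n_*$, and $y_n\ge\beta R/3$ for $n\le h_0/2$. The minimality of $h_0$ gives $y_{h_0-1}\ge-O(n_*)$. For $n\ge h_0/2$, we have $y_n-y_{n+1}=\ln((n+1)/\tau)\ge L/2$. Hence
$$n\le h_0\ \text{ and }\ y_n\le O(n_*)\quad\Longrightarrow\quad n\ge h_0-O(n_*/L).\tag{15}$$

**Grids with $b\le b_1:=\lceil\ln^2R\rceil$.** Here $\ln M=O(\ln^2R)$ and $h/Q\le2\sqrt d$, so $\rho=O(n_*)$.

If $h\le h_0/2$, then $I_*$ is empty and $H=\Theta(R|I|)$. Otherwise (5) gives $Q\ge h_0/(4\sqrt d)$, so $I$ contains the cube $\{0,\ldots,\lfloor h_0/(4d)\rfloor\}^d$. In this case $|I|=\Theta(n_*^d)$ and again $H=\Theta(R|I|)$. Moreover, (15) gives $|I_*|=O(n_*^d/L)$. In both cases Theorem 4 yields the stated error.

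**Grids with $b\ge b_1$.** Now $\Lambda$ contains every index of degree at most $h_0$. Let $H_\infty$ be (1) with the third entry of $\Phi$ deleted. It does not depend on $b\ge b_1$.

The third entry can lower the minimum only if $\ell_n<y_n\le E+\tau$. For $n\le h_0$ we have $\ell_n\ge\frac12n\ln^2R$, so this requires $n=O(n_*/L)$. Therefore $H=(1+O(1/L))H_\infty$ for all $b\ge b_1$.

Restricting inputs to the grid of precision $b_1$ gives the lower bound $(1-O(1/L))H_\infty-O(R)$. Proposition 6 gives the matching upper bound, by (15) and $\rho_0=O(n_*)$.

Finally, $b\to\infty$ implies $|I|\to\infty$, and hence $R=o(H)$. $\square$

### D.3 Proof of Corollary 2

Scale the indices as $\alpha=n_*x$. The summands $\Phi/R$ and their supports are uniformly bounded, so we may pass to the limit in the Riemann sums using (14).

In case (a), the constraint $\alpha\in\Lambda$ becomes $\|x\|_2\le2\kappa$, and $\ell_n\le Q=o(R)$. The middle entry of $\Phi$ is the average of $2y+\lambda$ and $R$, so it can be omitted in the limit. This gives the stated integral.

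In case (b), the constraint $\alpha\in\Lambda$ is eventually inactive. Put $s=\|x\|_1>0$. Stirling's formula gives $\ell_n/R\to(c-1)s$. With $\beta'=\beta-(1-\gamma)/2$, the limit of $\Phi/R$ on $0<s<\beta$ is
$$2(\beta-s)+\gamma-(\beta'-s)_+-(\beta'-cs)_+.$$
Integrate against $2s^{d-1}/(d-1)!$ and use
$$\int_0^\infty\frac{s^{d-1}}{(d-1)!}(a-cs)_+\,ds=\frac{c^{-d}a_+^{d+1}}{(d+1)!}.\qquad\square$$

### D.4 Proof of Theorem 3

Let $\bar h=\max_\Lambda|\alpha|$. By (5) and the hypothesis,
$$\bar h(b+\ln2d)+\tau(1+\bar h/Q)=o(R).$$
Since $M\le(2d)^{\bar h}$, this gives $\rho=o(R)$. Uniformly for $n\le\bar h$, we have
$$\ln n!\le n\ln(2Q^2)=o(R),\qquad\ln(\tau^n/n!)\le\tau=o(R),\qquad\ell_n\le nb=o(R).$$
Thus $y_n=E+o(R)$ throughout $\Lambda$, so $I=\Lambda$ and $I_*$ is empty. Each of the $M$ summands in (1) equals $\min\{2E+\lambda,R\}+o(R)$. Theorem 4 completes the proof. $\square$

### D.5 Proof of Corollary 9

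For the upper bound, keep one register family for $Z$ and one for each value coordinate, and extend the union bound accordingly. Coordinate $j$ then has error at most $\varepsilon UF_j/Z$, where $F_j^2=\sum_iv_{ij}^2$. Summing squares gives the required guarantee.

For the lower bound, run Appendix D.1 with $d_v+1$ moment vectors, attached to the values $0,e_1,\ldots,e_{d_v}$. Use the all-ones value in the first appended block. Now $\Gamma\le e^{2\tau}\sqrt{d_v}$, and the two query rounds recover $Z$ and every $N_j$. Up to public terms, the $d_v+1$ kernel sums to be decoded are $N_1,\ldots,N_{d_v}$ and $Z-\sum_jN_j$.

All additional losses are fixed powers of $d_v$. They are absorbed in the error terms, with constants depending also on $V$, because $\ln d_v=O(\ln R)$. $\square$
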